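\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\newcommand\diag{\operatorname{diag}}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\title{Neumann transmission conditions for Schwarz methods in time with many subdomains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the non-overlapping Schwarz method in time with Neumann
transmission conditions for unconstrained parabolic optimal control with
distributed control and observation. Let the spatial operator be symmetric
with smallest eigenvalue $d>0$, and let $\nu$ and $\gamma$ weight the
control and the final target. We prove that the method converges on every
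decomposition of $(0,T)$ into equal subdomains if and only if
$1-\gamma d\le d(\nu d+\gamma)e^{2dT}$. With subdomains of a fixed length,
it therefore converges once there are enough of them, even if it diverges
with two. For $\gamma=0$, we also find the sharp condition for arbitrary
decompositions, which can be far more restrictive. Adding a Robin term of
weight $p\ge0$ gives convergence for all decompositions, all $T$ and all
$\gamma$ if and only if $\nu d^2+2pd\ge1$.
\end{abstract}

\section{Introduction}\label{sec:1}

The alternating method of Schwarz~\cite{Schwarz1870} relies on overlap. For
elliptic problems, one can do without overlap by using Robin transmission
conditions, as Lions did~\cite{Lions1990}; see~\cite{Gander2008} for the
history. Optimal control problems decomposed in time behave differently.
Gander and Kwok~\cite{Gander2016} showed that passing the state forward and
the adjoint state backward can converge with no overlap. Gander and
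Lu~\cite{GanderLu} then compared eight ways of exchanging Dirichlet or
Neumann data at one interface. Besides this Dirichlet variant, called
SD$_1$, they found one other useful method, SN$_1$, which passes the time
derivatives of the two states. They computed its two-subdomain convergence
factor, noticed that a zero eigenvalue can make it diverge, and treated the
low frequencies by relaxation.

The other analyses of such Schwarz methods that we know exchange the states
themselves. Robin combinations of the states are studied by energy
estimates in~\cite{Lagnese2003,Kwok2017}. Lu and Vanzan~\cite{LuVanzan}
showed that SD$_1$ is weakly scalable on equal subdomains when there is no
final target, and Cocquet and Lu~\cite{CocquetLu} studied its
controllability limit on two subdomains. The two-subdomain factors of
SD$_1$ and SN$_1$ differ only by exchanging $\coth$ and $\tanh$, and the two
methods perform alike in the experiment of~\cite{GanderLu}. One might thus
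take them to be interchangeable, and we ask:
\begin{quote}
On which decompositions of the time interval does the Neumann variant
converge, and does adding subdomains help or hurt?
\end{quote}
We use the model problem of~\cite{GanderLu}. Given a continuous target
$\hat y$ and weights $\nu>0$, $\gamma\ge0$, it reads
\[
\begin{aligned}
\min_{y,u}\ &\frac12\int_0^T\|y-\hat y\|^2\,\mathrm dt
+\frac\gamma2\|y(T)-\hat y(T)\|^2+\frac\nu2\int_0^T\|u\|^2\,\mathrm dt,\\
&\text{subject to}\quad \dot y+Ay=u,\quad y(0)=y_0 .
\end{aligned}
\]
The matrix $A\in\mathbb R^{n\times n}$ comes from a discretization in
space. We always assume that the smallest eigenvalue $d_{\min}$ of
$(A+A^T)/2$ is positive. With $u=\lambda/\nu$, the optimality system is
\begin{equation}\label{eq:opt}
\begin{aligned}
\dot y&=-Ay+\nu^{-1}\lambda, & y(0)&=y_0,\\
\dot\lambda&=y-\hat y+A^T\lambda,\qquad &
\lambda(T)+\gamma y(T)&=\gamma\hat y(T).
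\end{aligned}
\end{equation}

We split $(0,T)$ into $N\ge2$ subdomains $I_j:=(t_{j-1},t_j)$ of lengths
$\ell_j$. In Section~\ref{sec:2}, we treat equal subdomains and symmetric
$A$. We obtain a convergence criterion that is exact for every even $N$,
and deduce a sharp threshold that involves the total horizon $T$. Beyond
this threshold, relaxation fails on all sufficiently fine equal
decompositions. In Section~\ref{sec:3}, we find the threshold for arbitrary
subdomains when $\gamma=0$. We also show how to remove the thresholds with
one of the Robin terms suggested at the end of~\cite{GanderLu}.
Section~\ref{sec:4} contains examples and comments.

\section{Neumann conditions on equal subdomains}\label{sec:2}

We first describe the algorithm in the generality needed for both sections.
For $k=1,2,\ldots$ and $j=1,\ldots,N$, it solves the differential equations
in~\eqref{eq:opt} on $I_j$ with
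\begin{equation}\label{eq:alg}
\dot y^k_j=\dot y^k_{j-1}\ \text{ at } t_{j-1},\qquad
\dot\lambda^k_j+p\,\dot y^k_j
=\dot\lambda^{k-1}_{j+1}+p\,\dot y^{k-1}_{j+1}\ \text{ at } t_j .
\end{equation}
At $t_0=0$ and $t_N=T$, the conditions of~\eqref{eq:opt} are used instead.
Here $p\ge0$, and SN$_1$ is the case $p=0$.

To study the errors, we set $\hat y=0$ and $y_0=0$. Dividing $t$,
$\lambda$, $\gamma$ and $p$ by $\sqrt\nu$ and multiplying $A$ by $\sqrt\nu$
reduces the problem to $\nu=1$. \emph{We take $\nu=1$ in all derivations,
and state the theorems for general $\nu$.} The derivatives are then
\[
\begin{pmatrix}v\\ \mu\end{pmatrix}
:=\begin{pmatrix}\dot y\\ \dot\lambda\end{pmatrix}
=H_A\begin{pmatrix}y\\ \lambda\end{pmatrix},\qquad
H_A:=\begin{pmatrix}-A&I\\ I&A^T\end{pmatrix}.
\]
The matrix $H_A$ is invertible, since $I+A^TA$ is. We can therefore use
$(v,\mu)$ as unknowns. They solve the same differential equations as
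$(y,\lambda)$, but the outer conditions become
\begin{equation}\label{eq:outer}
\mu(0)=A^Tv(0),\qquad \mu(T)=-Gv(T),\qquad
G:=(I-\gamma A^T)(A+\gamma I)^{-1}.
\end{equation}
In these unknowns, SN$_1$ differs from SD$_1$ only at the two ends of
$(0,T)$.

Each subproblem is uniquely solvable. Indeed, we have the usual energy
identity $\frac{\mathrm d}{\mathrm dt}\langle v,\mu\rangle=\|v\|^2+\|\mu\|^2$.
For zero data and $j<N$, the product $\langle v,\mu\rangle$ is nonnegative
at $t_{j-1}$ and nonpositive at $t_j$, so the solution vanishes. For $j=N$,
the same argument applies to $\langle y,\lambda\rangle$, because
$\lambda=Ay$ at $t_{N-1}$ and $\lambda=-\gamma y$ at $T$.

One iteration acts linearly on the $N-1$ transmitted values of
$m:=\mu+pv$. We denote by $\rho$ the spectral radius of this iteration
matrix. Convergence means convergence for all initial guesses, that is,
$\rho<1$. A number $w\ne0$ is an eigenvalue if and only if there is a
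nontrivial complex piecewise solution $(v,\mu)$ satisfying~\eqref{eq:outer}
and
\begin{equation}\label{eq:jump}
v(t_j^+)=v(t_j^-),\qquad m(t_j^+)=w\,m(t_j^-),\qquad j=1,\ldots,N-1.
\end{equation}

\begin{remark}
The parallel version uses $\dot y^{k-1}_{j-1}$ in~\eqref{eq:alg}. Its
eigenvalues $z\neq0$ correspond to the conditions $zv(t_j^+)=v(t_j^-)$ and
$m(t_j^+)=zm(t_j^-)$. Multiplying the solution by $z^j$ on $I_j$ turns them
into~\eqref{eq:jump} with $w=z^2$. The parallel version thus has the
convergence factor $\sqrt\rho$, and converges under the same conditions.
\end{remark}

Let now $p=0$, $\ell_j=\ell$ and $A=A^T$. After diagonalization, we can
treat each eigenvalue $d>0$ of $A$ separately. We define
\begin{equation}\label{eq:not}
\begin{gathered}
\sigma:=\sqrt{d^2+\nu^{-1}},\qquad c:=\cosh(\sigma\ell),\qquad
s:=\frac{\sinh(\sigma\ell)}{\sigma},\\
\delta:=\frac{c-ds}{c+ds}\in(0,1),\qquad
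\kappa:=\frac{1-\gamma d}{d(\nu d+\gamma)}>-1 .
\end{gathered}
\end{equation}
As $d$ grows, $c$ and $s$ increase, $\delta$ decreases, and $\kappa$
decreases as long as $\gamma d\le1$. We also set
\[
f:=\frac1d,\qquad g:=\frac{1-\gamma d}{d+\gamma},\qquad
C:=\sqrt{1+s^2}=\sqrt{c^2-d^2s^2},
\]
so that $fg=\kappa$. By~\eqref{eq:outer} and~\eqref{eq:jump}, $w=z^2\ne0$
is an eigenvalue if and only if
\begin{equation}\label{eq:transfer}
(g,1)\,(EZ)^{N-1}E\binom f1=0,\qquad
E:=e^{\ell H_d}=\begin{pmatrix}c-ds&s\\ s&c+ds\end{pmatrix},
\end{equation}
where $Z:=\diag(z^{-1},z)$. The matrix $EZ$ has determinant one and trace
$2x:=(c+ds)z+(c-ds)z^{-1}$. Hence $(EZ)^N=U_{N-1}(x)EZ-U_{N-2}(x)I$, with
$U_j$ the Chebyshev polynomials of the second kind. Such three-term
recurrences are a standard tool for chains of subdomains; see
e.g.~\cite{Bootland2022}. Equation~\eqref{eq:transfer} becomes
\begin{equation}\label{eq:cheb}
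K\,U_{N-1}(x)=(\kappa z+z^{-1})\,U_{N-2}(x),
\end{equation}
where $K:=(g,1)E(f,1)^T$. With $a:=fg\sqrt\delta$ and $b:=1/\sqrt\delta$,
we have
\begin{equation}\label{eq:K}
K=C(a+b)+s(f+g)=(1+\kappa)\bigl(c+(d+\gamma)s\bigr)>0 .
\end{equation}

We look for eigenvalues with $|w|>\delta$, and write $z=\sqrt\delta\,e^\xi$
with $r:=\Re\xi>0$. Then $x=C\cosh\xi$. We define $\beta>0$ and
$\chi_0\in(0,\frac\pi2)$ by
\[
\sinh\beta=C\sinh r,\qquad \tan\chi_0=s\tanh r .
\]
The point $x$ lies on the ellipse with semi-axes $C\cosh r\ge\cosh\beta$
and $\sinh\beta$. Hence $x=\cosh\phi$ with $\Re\phi\ge\beta$, and in
particular $x\notin[-1,1]$. Next, since $\Re\coth\xi\ge\tanh r$, there is a
unique $\chi$ with $\tan\chi=s\coth\xi$ and $0<\Re\chi<\frac\pi2$. The
inequality $\Re\tan\chi\le\tan\Re\chi$ gives $\Re\chi\ge\chi_0$. Moreover,
\begin{equation}\label{eq:sec}
\frac{\sinh\phi}{\sinh\xi}=\frac1{\cos\chi}.
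\end{equation}
Indeed, both sides have the square $1+s^2\coth^2\xi$, are continuous and
nonzero for $\Re\xi>0$, and are positive for real $\xi$. Finally, we define
$\Lambda>0$ and an angle $\psi$ by
\[
K\Lambda\cos\psi=a-b,\qquad K\Lambda\sin\psi=s(a+b)+C(f+g).
\]
Using~\eqref{eq:K}, $C^2-s^2=1$ and $ab=fg$, we find
$K^2(\Lambda^2-1)=(f-g)^2$. Thus $\Lambda\ge1$, which is the key to the
estimate below.

Since $U_{N-1}/U_{N-2}=\cosh\phi+\sinh\phi\coth((N-1)\phi)$ and
$KC-a-b=sK\Lambda\sin\psi$, equation~\eqref{eq:cheb} is equivalent to
\[
\sinh\phi\,\coth((N-1)\phi)
=\Lambda(\cos\psi\sinh\xi-s\sin\psi\cosh\xi).
\]
By~\eqref{eq:sec}, this takes the simple form
\begin{equation}\label{eq:normal}
\coth((N-1)\phi)=\Lambda\cos(\chi+\psi).
\end{equation}
We write $\chi+\psi=X+iY$. The identity
$\tanh(2\Re\zeta)=2\Re\coth\zeta/(1+|\coth\zeta|^2)$ then gives
\begin{equation}\label{eq:mod}
0<\tanh(2(N-1)\beta)\le
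\frac{2\Lambda\cos X\cosh Y}{1+\Lambda^2\cos^2X+\Lambda^2\sinh^2Y}.
\end{equation}

We first treat the modes with $\gamma d\le1$. Here $g\ge0$, so we can take
$\psi\in(0,\pi)$, and $0<X<\frac{3\pi}2$. Since $\cos X>0$
by~\eqref{eq:mod}, we get $\psi<\chi_0+\psi\le X<\frac\pi2$. In particular,
$\Lambda\cos X<(a-b)/K<1$. Because $\Lambda\ge1$, the number
$B:=1+\Lambda^2\cos^2X$ is at most $2\Lambda^2$, and therefore
\[
B+\Lambda^2\sinh^2Y\ge B\bigl(1+\tfrac12\sinh^2Y\bigr)\ge B\cosh Y .
\]
The right-hand side of~\eqref{eq:mod} is thus largest at $Y=0$, where it
equals $\tanh(2\operatorname{artanh}(\Lambda\cos X))$. We conclude that
\begin{equation}\label{eq:key}
\tanh((N-1)\beta)\le\Lambda\cos(\chi_0+\psi).
\end{equation}
This inequality involves $w$ only through $r$. It can only hold if
$\psi<\frac\pi2$, that is, if $\kappa\delta>1$. In that case, as $r$ grows
from zero, its left-hand side increases from $0$ to $1$, and its right-hand
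side decreases from $(a-b)/K\in(0,1)$. There is hence a unique $r_N>0$
giving equality, and~\eqref{eq:key} means $r\le r_N$. We also see that
$r_N\to0$ when $N\to\infty$ with $\ell$ fixed.

This bound is attained for even $N$. At $\xi=r+i\frac\pi2$, we have
$\phi=\beta+i\frac\pi2$ and $\chi=\chi_0$. If $N$ is even,
then~\eqref{eq:normal} at this point is exactly the case of equality
in~\eqref{eq:key}. Thus $w=-\delta e^{2r_N}$ is an eigenvalue.

At the same point, and for any $N$, \eqref{eq:sec} gives
$\cos\chi_0=\cosh r/\cosh\beta$, so that
\[
\Lambda\cos(\chi_0+\psi)\cosh\beta=\frac{ae^r-be^{-r}}K-\sinh\beta .
\]
In terms of $R:=|z|>\sqrt\delta$, inequality~\eqref{eq:key} is therefore
equivalent to
\begin{equation}\label{eq:explicit}
\begin{gathered}
\bigl(c+(d+\gamma\nu^{-1})s\bigr)\frac{\sinh(N\beta)}{\cosh((N-1)\beta)}
\le\frac{\kappa R-R^{-1}}{\kappa+1},\\
\text{where}\quad 2\sinh\beta=(c+ds)(R-\delta R^{-1}).
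\end{gathered}
\end{equation}
The quotient on the left equals $\sinh\beta+\cosh\beta\tanh((N-1)\beta)$,
which increases with $\beta$ and with $N$. For fixed $R$, the left-hand
side thus increases with $d$, while the right-hand side decreases as long
as $\gamma d\le1$. If $R^2>\delta(d_{\min})$ and~\eqref{eq:explicit} holds
for one of these modes, it therefore holds for $d_{\min}$.

It remains to treat the modes with $\gamma d>1$, for which $\kappa<0$. Let
again $|w|>\delta$. The recurrence $U_j/U_{j-1}=2x-U_{j-2}/U_{j-1}$ shows
that $\Im(U_{N-1}/U_{N-2})$ has the sign of $\Im x$, which is the sign of
$\Im z$. But $\Im(\kappa z+z^{-1})$ has the opposite sign.
By~\eqref{eq:cheb}, $z$ is real, and we can take $z>0$. Then $e^\phi$ is the
largest eigenvalue of the positive matrix $EZ$, so
$U_{N-1}/U_{N-2}>e^\phi>(c+ds)z$. Inserting this into~\eqref{eq:cheb}, and
using $K\ge1+\kappa+ds$ and $(c+ds)(c-ds)\ge1$, we get
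\[
\frac1w>K(c+ds)-\kappa\ge1+ds(c+ds)\ge\frac c{c-ds}=\frac{1+\delta}{2\delta}.
\]
Since $\delta$ is largest at $d_{\min}$, we have proved the following
description of the spectrum.

\begin{theorem}\label{thm:spectrum}
Let $A$ be symmetric positive definite, and consider SN$_1$ on $N\ge2$
subdomains of length $\ell$. Evaluate~\eqref{eq:not} at $d=d_{\min}$. Set
$\bar\rho:=\delta$ if $\kappa\delta\le1$. Otherwise set $\bar\rho:=R^2$,
where $R>\sqrt\delta$ is the unique value giving equality
in~\eqref{eq:explicit}. Then every eigenvalue of the iteration matrix
satisfies $|w|\le\bar\rho$, except possibly, when $\gamma>0$, for real
eigenvalues in $(\delta,\frac{2\delta}{1+\delta})\subset(0,1)$. If
$\kappa\delta>1$ and $N$ is even, then $-\bar\rho$ is an eigenvalue.
\end{theorem}

We draw two consequences, and first keep $\ell$ fixed. We have
$\bar\rho<1$ if and only if~\eqref{eq:explicit} fails at $R=1$. As $N$
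grows, the left-hand side at $R=1$ increases to a limit larger than one,
whereas the right-hand side is smaller than one. Furthermore,
$\bar\rho\to\delta$, since $r_N\to0$. For a lower bound, we
multiply~\eqref{eq:cheb} by $z^{N-1}$, which gives a polynomial equation of
degree $N-1$ in $w$. The product of its roots yields
\begin{equation}\label{eq:det}
\rho^{N-1}\ge\rho_2\,\delta^{N-2},\qquad
\rho_2:=\left|\frac{(c-ds)f+s}{c+ds+sf}\cdot
\frac{(c-ds)g+s}{c+ds+sg}\right| .
\end{equation}
Here $\rho_2$ is the two-subdomain factor of~\cite{GanderLu} for the mode
$d$, and it is positive when $\gamma=0$. This leads to our second result.

\begin{theorem}\label{thm:number}
In the setting of Theorem~\ref{thm:spectrum}, SN$_1$ converges if
\begin{equation}\label{eq:crit}
\bigl(c+(d+\gamma\nu^{-1})s\bigr)\frac{\sinh(N\beta)}{\cosh((N-1)\beta)}
>\frac{\kappa-1}{\kappa+1},\qquad \sinh\beta=ds .
\end{equation}
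For even $N$, this condition is also necessary. For fixed $\ell$, it holds
exactly when $N$ exceeds a finite critical number, and
$\limsup_{N\to\infty}\rho\le\frac{2\delta}{1+\delta}<1$. If $\gamma=0$,
then $\rho\to\delta$.
\end{theorem}

The number $\sqrt\delta$ is the bound obtained in~\cite{LuVanzan} for the
parallel version of SD$_1$. For $\gamma=0$, the Neumann variant thus reaches
this rate in the limit of long chains, however fast it diverges on short
ones.

We now keep $T$ fixed and set $\ell=T/N$. Suppose that $\kappa\le e^{2dT}$,
which means $\frac{\kappa-1}{\kappa+1}\le\tanh(dT)$. Since $\sigma>d$, we
have $ds\ge\sinh(d\ell)$, and so $N\beta\ge dT$ in~\eqref{eq:crit}. The
left-hand side of~\eqref{eq:crit} exceeds $\tanh(N\beta)\ge\tanh(dT)$, and
SN$_1$ converges for every $N$.

Suppose instead that $\kappa>e^{2dT}$, and put $z=e^{\zeta\ell}$. By the
Lie product formula, the left-hand side of~\eqref{eq:transfer} tends, as
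$N\to\infty$ and locally uniformly in $\zeta$, to the entire function
\[
\begin{aligned}
\Psi(\zeta)&:=(g,1)\,e^{TH_{d+\zeta}}\binom f1\\
&\phantom{:}=(1+\kappa)\cosh(\tau T)
+\bigl(f+g+(1-\kappa)(d+\zeta)\bigr)\frac{\sinh(\tau T)}{\tau},
\end{aligned}
\]
where $\tau^2=1+(d+\zeta)^2$. For integers $j\to\infty$, we have, again
locally uniformly,
\[
\Psi(\zeta+2\pi ij/T)\longrightarrow e^{(d+\zeta)T}+\kappa e^{-(d+\zeta)T}.
\]
The zeros of this limit have real part $\frac{\log\kappa}{2T}-d>0$. By
Hurwitz's theorem, $\Psi$ has a zero $\zeta_0$ with $\Re\zeta_0>0$. A second
application of that theorem gives, for all large $N$, an eigenvalue
$w=1+2\ell\zeta_0+o(\ell)$, and then $\Re w>1$. Relaxing the transmitted
values of $\dot\lambda$ with a parameter $\theta>0$ replaces $w$ by
$1+\theta(w-1)$, whose real part is still larger than one. We arrive at our
main result.

\begin{theorem}\label{thm:horizon}
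Let $A$ be symmetric positive definite and $d=d_{\min}$. Then SN$_1$
converges on every decomposition of $(0,T)$ into equal subdomains if and
only if
\begin{equation}\label{eq:threshold}
1-\gamma d\le d(\nu d+\gamma)\,e^{2dT}.
\end{equation}
If~\eqref{eq:threshold} fails, then for all sufficiently large $N$, SN$_1$
diverges on $N$ equal subdomains, and it does so with every relaxation
parameter $\theta>0$.
\end{theorem}

For $\gamma=0$, the threshold is simply $\sqrt\nu\,d\,e^{dT}\ge1$.

\begin{remark}\label{rem:normal}
If $\gamma=0$, the bound $\rho\le\bar\rho$ also holds for normal matrices
$A$, so that~\eqref{eq:crit} and~\eqref{eq:threshold} remain sufficient. For
an eigenvalue $d+i\omega$, a common factor $e^{-i\omega t}$ drops out of
$(v,\mu)$. We obtain~\eqref{eq:transfer} with $g=\bar f=1/(d+i\omega)$, so
$0<fg\le d^{-2}$ and $f+g=2d\,fg$. With $fg$ in place of $\kappa$ and the
first expression for $K$ in~\eqref{eq:K}, the derivation of~\eqref{eq:mod}
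is unchanged, and again $\chi_0+\psi\le X<\frac\pi2$. Now $\Lambda\le1$,
since $f-g$ is imaginary. With $L:=\Lambda\cosh Y\ge\Lambda^2$, the
denominator in~\eqref{eq:mod} equals
\[
L(1+\cos^2X)+(1-L)^2+(L-\Lambda^2)\sin^2X\ge L(1+\cos^2X).
\]
Hence $\tanh((N-1)\beta)\le\cos X\le\cos(\chi_0+\psi)$. Finally,
$\cot\psi=(a-b)/(s(a+b)+2Cd\,fg)$ increases with $fg$, so $\psi$ is
smallest at $\omega=0$, where $\Lambda=1$. We thus
recover~\eqref{eq:key} for the real eigenvalue $d$.
\end{remark}

\section{Neumann and Robin conditions on arbitrary subdomains}\label{sec:3}

For unequal subdomains, the Chebyshev structure is lost. We follow instead
the ratio $\eta:=\|m\|/\|v\|$ along an eigenfunction, which does not
require $A$ to be symmetric. We write $d=d_{\min}$ and $S:=(A+A^T)/2$, and
define $\sigma$ as in~\eqref{eq:not}. An eigenfunction with $w\ne0$
vanishes nowhere, so $\eta$ is continuous on each subdomain, with values in
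$[0,\infty]$. Conditions~\eqref{eq:outer} and~\eqref{eq:jump} give
\begin{equation}\label{eq:ends}
\eta(0)\ge d+p,\qquad \eta(t_j^+)=|w|\,\eta(t_j^-),\qquad
\eta(T)\le\|pI-G\| .
\end{equation}
Inside the subdomains,
\[
\dot v=-(A+pI)v+m,\qquad \dot m=(1-p^2)v-2pSv+(A^T+pI)m .
\]
Where $0<\eta<\infty$, we set $e_1:=v/\|v\|$, $e_2:=m/\|m\|$ and
$\varpi:=\Re\langle e_1,e_2\rangle$, and find
\[
\frac{\dot\eta}\eta=\langle Se_1,e_1\rangle+\langle Se_2,e_2\rangle
-\frac{2p}\eta\Re\langle Se_1,e_2\rangle+2p
+\Bigl(\frac{1-p^2}\eta-\eta\Bigr)\varpi .
\]
The matrix $S-dI$ is positive semi-definite. If $\eta\ge p$, replacing $S$
by $dI$ can therefore only decrease the right-hand side, and
\begin{equation}\label{eq:ric}
\dot\eta\ge2(d+p)\eta-(\eta^2+p^2+2pd-1)\varpi\ge h(\eta),
\end{equation}
where $h(\eta):=2(d+p)\eta-|\eta^2+p^2+2pd-1|$. Since $h$ is locally
Lipschitz, the comparison principle applies on each subdomain: if $\eta$
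starts at or above a solution $\eta_*>p$ of $\dot\eta_*=h(\eta_*)$, it
stays at or above it.

We begin with $p=\gamma=0$, and claim that SN$_1$ converges on every
decomposition if
\begin{equation}\label{eq:any}
(d^2+2d-1)\tanh(\sigma T/2)\ge\sigma(1-d).
\end{equation}
Assume that $|w|\ge1$. The jumps do not decrease $\eta$, so
$\eta\ge\eta_*$ on $[0,T]$, where $\eta_*(0)=d$. We will show that
$\eta(T)>1/d$, which contradicts~\eqref{eq:ends} because
$\|G\|=\|A^{-1}\|\le1/d$. Note that $h>0$ on $(\sigma-d,\sigma+d)$. If
$d\ge1$, this gives at once $\eta_*(T)>d\ge1/d$. If $d<1$,
then~\eqref{eq:any} and the identity
\[
d^2+2d-1-\sigma(1-d)=(2d-\sigma)(1+d+\sigma)
\]
show that $2d>\sigma$, that is, $3d^2>1$. Thus
$[d,1/d]\subset(\sigma-d,\sigma+d)$, and $\eta_*$ reaches $1/d$ at the time
\[
T_*=\int_d^{1/d}\frac{\mathrm d\eta}{h(\eta)}
=2\int_d^1\frac{\mathrm d\eta}{(\eta+d)^2-\sigma^2}
=\frac2\sigma\operatorname{artanh}\frac{\sigma(1-d)}{d^2+2d-1}.
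\]
Condition~\eqref{eq:any} says that $T\ge T_*$, so $\eta_*(T)\ge1/d$. To get
a strict inequality, we note that $\varpi(0)>0$ by~\eqref{eq:outer}. Hence
either $\eta(0)>d$, or $\dot\eta(0)>h(d)$ by~\eqref{eq:ric}. In both cases
$\eta>\eta_*$ at small positive times. Comparing with a slightly larger
solution from there on gives $\eta(T)>\eta_*(T)$, which proves the claim.

Conversely, let $A$ be symmetric and suppose that~\eqref{eq:any} fails. We
take four subdomains of lengths $\varepsilon$, $\frac T2-\varepsilon$,
$\frac T2-\varepsilon$, $\varepsilon$. Since $f=g$ and all transfer
matrices are symmetric, the nonzero eigenvalues for the mode $d$ are the
roots of
\[
P_\varepsilon(w):=V_1^2+wV_2^2,\qquad
\binom{V_1}{V_2}:=e^{(T/2-\varepsilon)H_d}\diag(1,w)\,
e^{\varepsilon H_d}\binom{1/d}{1}.
\]
This is a cubic with positive leading coefficient. For $\varepsilon=0$,
and with $c$, $s$ evaluated at $\ell=T/2$, we have
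\[
V_1=c/d-s+sw,\qquad V_2=s/d+(c+ds)w .
\]
If $V_2$ vanishes at some $w_0\le-1$, then $V_1\ne0$ there, and
$P_0(w_0)>0$. Otherwise we take $w_0=-1$. Then $V_2<0$, and
\[
d(V_1+V_2)=c(1-d)-s(d^2+2d-1)>0,
\]
because~\eqref{eq:any} fails. Hence $P_0(w_0)>0$ in this case too. For
small $\varepsilon>0$, we still have $P_\varepsilon(w_0)>0$, and
$P_\varepsilon$ has a root smaller than $-1$. Restoring $\nu$, we obtain
the following threshold.

\begin{theorem}\label{thm:any}
Let $\gamma=0$ and $d=d_{\min}>0$, with $A$ not necessarily symmetric. Then
SN$_1$ converges on every decomposition of $(0,T)$ if
\[
(\nu d^2+2\sqrt\nu\,d-1)\tanh(\sigma T/2)\ge\sqrt\nu\,\sigma\,(1-\sqrt\nu\,d).
\]
If this condition fails and $A$ is symmetric, then SN$_1$ diverges on some
decomposition into four subdomains. The condition holds for all $T$ if
$\nu d^2\ge1$, and for no $T$ if $\nu d^2\le\frac13$.
\end{theorem}

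When $\nu d^2\le\frac13$, a long horizon thus rescues all equal
decompositions, but not all unequal ones. We now show that the parameter
$p$ rescues them all. Assume that $d^2+2pd\ge1$. For $\eta\ge d+p$, we then
have $h(\eta)=\sigma^2-(\eta-d-p)^2$. Hence $\eta(t_{j-1}^+)\ge d+p$
implies
\[
\eta(t_j^-)\ge d+p+\sigma\tanh(\sigma\ell_j).
\]
Let $\ell_{\min}$ be the smallest subdomain length. If
\begin{equation}\label{eq:w}
|w|\ge\frac{d+p}{d+p+\sigma\tanh(\sigma\ell_{\min})},
\end{equation}
then also $\eta(t_j^+)\ge d+p$, and by induction $\eta(T)>d+p$. In view
of~\eqref{eq:ends}, no eigenvalue can satisfy~\eqref{eq:w} when
$\|pI-G\|\le d+p$.

We verify this last inequality in two cases. If $\gamma=0$, then
$\|(A-2dI)v\|\le\|Av\|$ for all $v$, which means
$\|A^{-1}-\frac1{2d}I\|\le\frac1{2d}$. Therefore
$\|pI-G\|\le\max\{p,1/d-p\}\le d+p$. If $A$ is symmetric and $\gamma$ is
arbitrary, we apply the argument to each eigenvalue $d_i\ge d$ separately.
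The corresponding $g_i$ lies in $(-d_i,1/d_i]$, and $1/d_i\le d_i+2p$, so
$|p-g_i|\le d_i+p$. In both cases, the Cauchy--Schwarz inequality
$d+p\le\sigma\sqrt{1+p^2}$ turns~\eqref{eq:w} into a bound that is uniform
over the modes.

Finally, let $A$ be symmetric with $d^2+2pd<1$, and take $\gamma=0$ and
$N=2$. As $T\to0$, conditions~\eqref{eq:outer} and~\eqref{eq:jump} show
that the eigenvalue of the mode $d$ tends to $(p-1/d)/(d+p)<-1$. This
completes the proof of our last result.

\begin{theorem}\label{thm:robin}
Let $A$ be symmetric positive definite, $d=d_{\min}$ and $p\ge0$.
Algorithm~\eqref{eq:alg} converges for all $T>0$, all $\gamma\ge0$ and all
decompositions if and only if
\[
\nu d^2+2pd\ge1 .
\]
Under this condition,
\[
\rho<\left(1+\frac{\tanh(\sigma\ell_{\min})}{\sqrt{1+p^2/\nu}}\right)^{-1}.
\]
For $\gamma=0$, the condition remains sufficient, and the estimate remains
valid, for every nonsymmetric $A$ with $d_{\min}>0$.
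\end{theorem}

In particular, the single choice $p=1/(2d_{\min})$ works for every $\nu$.

\begin{remark}
It is also suggested in~\cite{GanderLu} to transmit $\dot y-q\dot\lambda$
in place of $\dot y$. For symmetric $A$, the last subproblem is then
singular if, for some mode, $1+q\tilde g=0$, where $\tilde g$ is the second
fraction in~\eqref{eq:det} with $\ell=\ell_N$. As $\ell_N$ goes from $0$ to
$\infty$, $\tilde g$ goes from $g$ to $\sigma-d>0$, and $g\to-d$ as
$\gamma\to\infty$. In the original variables, a singular subproblem thus
occurs for some $\gamma$ and $\ell_N$ as soon as $q\nu\|A\|>1$. Among the
values $q\ge0$ chosen independently of the spatial mesh, only $q=0$ can
give convergence for all data.
\end{remark}

\section{Examples and comments}\label{sec:4}

The numbers below are evaluations of the formulas above. We first take the
heat equation on $(0,1)$ with Dirichlet boundary conditions, for which
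$d_{\min}\approx\pi^2$, and set $T=1$ and $\gamma=0$.
Table~\ref{tab:heat} shows that allowing unequal subdomains raises the
smallest admissible $\nu$ by eight orders of magnitude. A test with two
equal subdomains would reveal neither threshold.

\begin{table}[ht]
\caption{Values of $\nu$ that give convergence for $d_{\min}=\pi^2$, $T=1$
and $\gamma=0$. The thresholds are rounded.}
\label{tab:heat}
\centering
\begin{tabular}{l|c|c}
decompositions & $p$ & convergence for\\
\hline
two equal subdomains & $0$ & all $\nu>0$\\
all equal decompositions & $0$ & $\nu\ge2.75\cdot10^{-11}$\\
all decompositions & $0$ & $\nu\ge3.42\cdot10^{-3}$\\
all decompositions & $1/(2\pi^2)$ & all $\nu>0$
\end{tabular}
\end{table}

To see the effect of adding subdomains, we take a slow diffusion with
$d_{\min}=0.1$, and set $\nu=0.1$, $\gamma=0$ and $\ell=0.5$. With two
subdomains, $\rho\approx1.106$. By~\eqref{eq:det} and
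Theorem~\ref{thm:number}, the method also diverges for $N=3$ and $N=4$, but
it converges for every $N\ge6$, and $\rho\to\delta\approx0.944$.

The Dirichlet and Neumann variants are thus not interchangeable. The
Neumann variant can fail when $\nu d_{\min}^2<1$. When
$\nu d_{\min}^2\ge1$ and $A$ is symmetric, as in the experiment
of~\cite{GanderLu}, Theorem~\ref{thm:robin} shows that it converges for
every decomposition and every $\gamma$. The Dirichlet variant never has
this property, since its two-subdomain factor in~\cite{GanderLu} is
unbounded when $\gamma\to\infty$ and the interface approaches $T$.

All our results concern the asymptotic convergence factor of the algorithm
in continuous time. For an individual odd $N$, we have only shown
that~\eqref{eq:crit} is sufficient. We also do not know whether
Remark~\ref{rem:normal} extends to non-normal matrices, such as those of
advection--diffusion problems with inflow and outflow boundaries.

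\begin{thebibliography}{10}

\bibitem{Bootland2022}
N.~Bootland, V.~Dolean, A.~Kyriakis, and J.~Pestana.
\newblock Analysis of parallel {S}chwarz algorithms for time-harmonic
  problems using block {T}oeplitz matrices.
\newblock {\em Electronic Transactions on Numerical Analysis}, 55:112--141,
  2022.

\bibitem{CocquetLu}
P.-H. Cocquet and L.-D. Lu.
\newblock From {PDE}s constrained optimization to controllability problems
  via time domain decomposition.
\newblock arXiv:2605.22312, 2026.

\bibitem{Gander2008}
M.~J. Gander.
\newblock Schwarz methods over the course of time.
\newblock {\em Electronic Transactions on Numerical Analysis}, 31:228--255,
  2008.

\bibitem{Gander2016}
M.~J. Gander and F.~Kwok.
\newblock Schwarz methods for the time-parallel solution of parabolic
  control problems.
\newblock In {\em Domain Decomposition Methods in Science and Engineering
  XXII}, pages 207--216. Springer, 2016.

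\bibitem{GanderLu}
M.~J. Gander and L.-D. Lu.
\newblock Non-overlapping {S}chwarz methods in time for parabolic optimal
  control problems.
\newblock arXiv:2408.12512, 2024.

\bibitem{Kwok2017}
F.~Kwok.
\newblock On the time-domain decomposition of parabolic optimal control
  problems.
\newblock In {\em Domain Decomposition Methods in Science and Engineering
  XXIII}, pages 55--67. Springer, 2017.

\bibitem{Lagnese2003}
J.~E. Lagnese and G.~Leugering.
\newblock Time-domain decomposition of optimal control problems for the
  wave equation.
\newblock {\em Systems \& Control Letters}, 48:229--242, 2003.

\bibitem{Lions1990}
P.-L. Lions.
\newblock On the {S}chwarz alternating method {III}: a variant for
  nonoverlapping subdomains.
\newblock In {\em Third International Symposium on Domain Decomposition
  Methods for Partial Differential Equations}, pages 202--223. SIAM, 1990.

\bibitem{LuVanzan}
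L.-D. Lu and T.~Vanzan.
\newblock Weak scalability of time parallel {S}chwarz methods for parabolic
  optimal control problems.
\newblock arXiv:2603.07768, 2026.

\bibitem{Schwarz1870}
H.~A. Schwarz.
\newblock \"Uber einen {G}renz\"ubergang durch alternierendes {V}erfahren.
\newblock {\em Vierteljahrsschrift der Naturforschenden Gesellschaft in
  Z\"urich}, 15:272--286, 1870.

\end{thebibliography}

\end{document}
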